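# How Fast Must the Sample Grow in Evolving Gradient Resampling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The evolving gradient resampling (EGR) method minimizes expected risk $F$ by adding new samples to a table of stored gradients while recomputing some of the old ones. We ask how fast the table must grow for convergence to be guaranteed in every dimension, when $F$ is strongly convex and the sample functions are smooth but not necessarily convex. The answer differs for the two versions of the method. If the table holds about $\exp(k^a)$ gradients at iteration $k$, the critical exponent is $a=1/2$ for the SAGA version and $a=1/3$ for the SAG version. For subgeometric growth above the critical exponent, the mean squared error after $t$ samples is $O(t^{-1+\epsilon})$. Below it, there is a problem on a Hilbert space on which the iterates diverge almost surely. Linear and quadratic growth diverge in expectation. The exponent $1/2$ is also critical for the stochastic gradient method with replay of past samples.

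## 1 Introduction

Dynamic sampling methods [3] reduce gradient noise by drawing ever larger batches of new samples. Aggregated gradient methods such as SAG [13] and SAGA [5] reduce it by returning to old ones. The EGR method of Byrd, Nocedal, Oztoprak and Solntsev [2] does both. Its authors analyze the SAG version when the number $t_k$ of stored gradients grows geometrically. They also experiment with linear and quadratic growth, which make the iterations much cheaper.

In this paper we determine how slowly $t_k$ may grow. The problem is

$$\min_x F(x)=\mathbf E[f(x;\xi)],\tag{1.1}$$

where $F$ is strongly convex and the sample gradients are Lipschitz continuous with bounded variance. Convexity of $f(\cdot\,;\xi)$ is mentioned in the introduction of [2], but it is not among the hypotheses of its convergence theorem, and we do not assume it. Table 1 summarizes our results.

| Growth of $t_k$ | SAGA version | SAG version |
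|---|---|---|
| linear or quadratic | can diverge | can diverge |
| $\exp(k^a)$, $0<a<1/3$ | can diverge | can diverge |
| $\exp(k^a)$, $1/3<a<1/2$ | can diverge | converges |
| $\exp(k^a)$, $1/2<a\le 1$ | converges | converges |

Table 1: Behavior with a constant steplength in unrestricted dimension (Theorems 5 and 7). Divergence is proved for condition numbers above an absolute constant.

The obstacle is overfitting. The gradient of the sample average is accurate at any fixed point, but the iterate depends on the stored samples. The proof in [2] applies the fixed-point estimate, its inequality (3.15), at the iterate. We show that linear convergence under geometric growth can be proved without this step, and that under slow growth the estimate fails.

The exponents have a simple explanation. When $t_k=\exp(k^a)$, the table doubles in about $\ell=k^{1-a}$ iterations, and a given set of samples controls the iteration only for that long. One sample has an initial influence of about $1/t_k$. In $\ell$ iterations, negative curvature can amplify this influence by $e^{c\ell}$ in the SAGA version. In the SAG version the stale gradients act as inertia, and the factor is only $e^{c\sqrt\ell}$. Comparing these factors with $t_k$ gives $a=1/2$ and $a=1/3$.

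Earlier analyses of variance reduction with a growing sample, such as DynaSAGA [4] and streaming SVRG [8], use convex sample functions. So do the recent stability bounds for SAGA in [12]. Without convexity, the stability argument of Hardt, Recht and Singer [9] gives bounds that are exponential in the number of constant steps, so its direct use would call for geometric growth. Zhang et al. [17] show that this exponential instability occurs on specially chosen data sets, but they do not bound the risk from below. Our convergence proof uses stability only for recent samples, together with a second-moment argument of Feldman and Vondrák [7].

Gradient methods are known to overfit a fixed sample of nonsmooth convex functions [1, 16]. Functions that are convex only in expectation are studied in [10, 11]. The construction closest to ours is that of Koren, Livni, Mansour and Sherman [11], which produces a generalization gap for the one-pass stochastic gradient method. From it and from [14] we take the idea of recording the sample in the iterate and then steering toward a coordinate on which that sample is unrepresentative. Here this must be done with a bounded Hessian, a strongly convex risk and a continual supply of new samples. We know of no earlier growth threshold of the kind in Table 1.

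The paper has five sections. Section 2 describes the method, section 3 proves convergence above the threshold, and section 4 proves divergence below it. Section 5 discusses the scope of the results.

**Notation and Definitions.** The variable $x$ lies in a separable Hilbert space of finite or infinite dimension. The minimizer of $F$ is $x_*$. We write $f^i=f(\cdot\,;\xi_i)$ for independent samples $\xi_i$, and $\|X\|_2=(\mathbf E\|X\|^2)^{1/2}$ for a random vector $X$.

## 2 The Evolving Gradient Resampling Method

At the start of iteration $k$, the table contains the most recently computed gradient $g_k^i$ of each $f^i$ with $i\in T_k=\{1,\dots,t_k\}$. Let $\bar g_k$ be their mean. The method draws $u_k$ new samples, indexed by $U_k$. Independently of everything else, it also draws a uniformly random subset $S_k\subseteq T_k$ of size $s_k$. It computes and stores $\nabla f^i(x_k)$ for $i\in S_k\cup U_k$, and sets $t_{k+1}=t_k+u_k$ and $x_{k+1}=x_k-\alpha y_k$. Initially $t_0=s_0=0$.

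To define $y_k$, let $n_k=s_k+u_k$ and

$$d_k=\frac1{n_k}\Big(\sum_{i\in S_k\cup U_k}\nabla f^i(x_k)+\theta\sum_{i\in S_k}(\bar g_k-g_k^i)\Big).\tag{2.1}$$

The *SAGA version* is $y_k=d_k$ with $\theta=1$. We also consider $y_k=d_k$ with $\theta=0$, which we call the *replay method*. It is the mini-batch stochastic gradient method with part of each batch drawn from past samples.

The *SAG version* is $y_k=\bar g_{k+1}$. With $\theta=1$ it satisfies $t_{k+1}y_k=(t_k-s_k)y_{k-1}+n_kd_k$. All three methods therefore have the momentum form

$$y_k=(1-\beta_k)y_{k-1}+\beta_kd_k,\qquad x_{k+1}=x_k-\alpha y_k,\qquad y_{-1}=0,\tag{2.2}$$

where $\beta_k=n_k/t_{k+1}$ for the SAG version and $\beta_k\equiv1$ for the other two.

We will use the following property of (2.1) repeatedly.

**(P)** Given the index sets, $d_k$ is a fixed linear combination of gradients $\nabla f^i(x_l)$ with $l\le k$. The absolute values of the coefficients sum to at most $3$, and those belonging to any one $f^i$ sum to at most $3/n_k$.

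## 3 Convergence Analysis

We take $0<\alpha\le1/(2L)$ throughout the paper and work under the following conditions.

**Assumptions**

**A.1.** We have $u_k\ge1$ and $s_k\le t_k$. Both $\eta_k:=u_k/t_k$ and $s_k/t_k$ are of the form $rk^{-b}(1+O(1/k))$, where $b\in[0,1]$ and $r>0$. If $b=0$, then $r<1$.

**A.2.** Every $\nabla f(\cdot\,;\xi)$ is Lipschitz continuous with constant $L$.

**A.3.** $F$ is strongly convex with parameter $\mu$. We set $\kappa=L/\mu$.

**A.4.** For all $x$, $\mathbf E\nabla f(x;\xi)=\nabla F(x)$ and $\|\nabla f(x;\xi)-\nabla F(x)\|_2\le v$.

The schedule EGR-exp of [2] has $b=0$, and the schedules EGR-lin and EGR-quad have $b=1$. For $0<b<1$ we have $\log t_k\sim rk^{1-b}/(1-b)$, so the exponent in Table 1 is $a=1-b$.

### 3.1 Some Definitions and Estimates

Define

$$(p,b_*)=\begin{cases}(b/2,\ 2/3)&\text{for the SAG version},\\ (b,\ 1/2)&\text{for the SAGA version and the replay method.}\end{cases}$$

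Then $\sqrt{\beta_k}/\eta_k$ is of order $k^p$, and $b<b_*$ is equivalent to $p<1-b$. We also set

$$\Delta^i=\nabla f^i-\nabla F,\qquad e_k=d_k-\nabla F(x_k),\qquad \varepsilon_k=\|x_k-x_*\|_2,\qquad X_k=1+\max_{l\le k}\varepsilon_l .$$

In this section, constants $C$ and asymptotic statements may depend on $L,\mu,v,\alpha,\|x_0-x_*\|$, the schedule, and the exponent $\vartheta$ below. They never depend on the dimension.

The first lemma limits the speed at which a perturbation can grow.

**Lemma 1.** *Let sequences in a real or complex normed space satisfy (2.2) for $j\le l<k$, with $x_j=y_{j-1}=0$ and $\|d_l\|\le\Lambda\max_{j\le l'\le l}\|x_{l'}\|+g$. Let $\bar\beta=\max_{j\le l<k}\beta_l$. Then*

$$\|x_k\|\le\frac g\Lambda\exp\Big((k-j)\min\big\{\alpha\Lambda,\ 2(\alpha\Lambda\bar\beta)^{1/2}\big\}\Big).$$

*Proof.* Let $Q_l=g/\Lambda+\max_{j\le l'\le l}\|x_{l'}\|$. Then $\|d_l\|\le\Lambda Q_l$ and $Q_{l+1}\le Q_l+\alpha\|y_l\|$. Since $y_l$ is a convex combination of $0,d_j,\dots,d_l$, we get $Q_{l+1}\le(1+\alpha\Lambda)Q_l$. This gives the first bound.

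For the second, let $\omega=(\alpha\Lambda\bar\beta)^{1/2}$ and $Y_l=\alpha\|y_{l-1}\|/\omega$. Then $Y_{l+1}\le Y_l+\omega Q_l$ and $Q_{l+1}\le Q_l+\omega Y_{l+1}$. Hence $Q_{l+1}+Y_{l+1}\le(1+\omega)^2(Q_l+Y_l)$. □

The next lemma is a vector form of the second-moment bound in [7].

**Lemma 2.** *Let $x$ be a square integrable function of the samples and the index sets. Let $x^{(i)}$ be obtained by replacing $\xi_i$ with an independent copy. If $\|x-x^{(i)}\|_2\le\delta$ for all $i$ in a fixed finite set $I$, then*

$$\Big\|\sum_{i\in I}\Delta^i(x)\Big\|_2\le v|I|^{1/2}+4L\delta|I|.$$

*Proof.* Let $\mathbf E_i$ integrate over $\xi_i$ alone, so that $\|x-\mathbf E_ix\|_2\le\delta$. For $i\ne j$ in $I$, put $Z_i=\Delta^i(\mathbf E_ix)$ and $Z_{ij}=\Delta^i(\mathbf E_i\mathbf E_jx)$. By A.2 and A.4,

$$\|Z_i\|_2\le v,\qquad\|\Delta^i(x)-Z_i\|_2\le2L\delta,\qquad\|Z_i-Z_{ij}\|_2\le2L\delta .$$

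We have $\mathbf E_iZ_i=\mathbf E_iZ_{ij}=0$, and $Z_{ij}$ does not depend on $\xi_j$. Therefore

$$\mathbf E\langle Z_i,Z_j\rangle=\mathbf E\langle Z_i-Z_{ij},Z_j-Z_{ji}\rangle\le(2L\delta)^2 .$$

Thus $\|\sum_iZ_i\|_2\le v|I|^{1/2}+2L\delta|I|$, and the triangle inequality completes the proof. □

We now split the table at an earlier iteration $j$. The samples drawn before $j$ may have been overfitted, but they are few. The others have had little time to influence the iterate.

**Lemma 3.** *Let $1\le j<k$, $\underline n=\min_{j\le l\le k}n_l$ and $\bar\beta=\max_{j\le l<k}\beta_l$. Then*

$$\|e_k\|_2\le2L\frac{t_j}{t_k}\varepsilon_k+C\sqrt k\,X_k\Big(\underline n^{-1/2}+\underline n^{-1}\exp\big(3(k-j)\min\{\alpha L,\bar\beta^{1/2}\}\big)\Big).$$

*Proof.* Let $R=\max_{l\le k}\|x_l-x_*\|$, so that $\|R\|_2\le\sqrt{k+1}\,X_k$. Every gradient of $f^i$ evaluated at one of $x_0,\dots,x_k$ has norm at most $\|\nabla f^i(x_*)\|+LR$. Sampling without replacement has no larger variance than sampling with replacement. Hence, with $\mathcal F_k$ the history before iteration $k$,

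$$\|e_k-\mathbf E[e_k|\mathcal F_k]\|_2\le C\sqrt k\,X_kn_k^{-1/2},\qquad \mathbf E[e_k|\mathcal F_k]=\frac{s_k}{n_kt_k}\sum_{i\in T_k}\Delta^i(x_k).\tag{3.1}$$

For the old samples, comparing $\Delta^i(x_k)$ with $\Delta^i(x_*)$ gives

$$\Big\|\sum_{i\in T_j}\Delta^i(x_k)\Big\|_2\le v\sqrt{t_j}+2Lt_j\varepsilon_k .$$

Now let $i\in T_k\setminus T_j$. Run the method again with the same index sets and with $\xi_i$ replaced by $\xi_i'$, and mark this run by primes. The two runs agree up to $x_j$ and $y_{j-1}$. By (P), for $j\le l<k$,

$$\|d_l-d_l'\|\le3L\max_{l'\le l}\|x_{l'}-x_{l'}'\|+3\Gamma/\underline n,$$

where $\Gamma=\|\nabla f(x_*;\xi_i)\|+\|\nabla f(x_*;\xi_i')\|+2LR$. Lemma 1, applied to the difference of the runs, yields

$$\|x_k-x_k'\|\le\frac{\Gamma}{L\underline n}\exp\big(3(k-j)\min\{\alpha L,\bar\beta^{1/2}\}\big).$$

Since $\|\Gamma\|_2\le C\sqrt kX_k$ and $n_k\le Ct_k$, the result follows from Lemma 2 with $I=T_k\setminus T_j$. □

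### 3.2 Convergence Above the Threshold

For the SAG version we use a heavy-ball energy with the customary cross term.

**Lemma 4.** *Suppose $b<1$. There are $\vartheta\in(0,1)$ and Lyapunov functions $V_k\ge\frac\mu2\|x_k-x_*\|^2$ such that, for all large $k$,*

$$V_{k+1}\le(1-\vartheta\eta_k)V_k+C\|e_k\|^2.\tag{3.2}$$

*If $b>0$, every $\vartheta\in(0,1)$ is admissible.*

*Proof.* Normalize so that $x_*=0$ and $F(x_*)=0$.

*Case I: $\beta_k\equiv1$.* Take $V_k=F(x_k)$. Smoothness and strong convexity give

$$V_{k+1}\le V_k-\tfrac\alpha2\|\nabla F(x_k)\|^2+\tfrac\alpha2\|e_k\|^2\le(1-\alpha\mu)V_k+\tfrac\alpha2\|e_k\|^2,\tag{3.3}$$

which implies (3.2).

*Case II: the SAG version.* For large $k$, $\beta_k$ is bounded away from $1$. With $m=(1-\beta)/\beta$, define

$$V(x,y;\beta)=F(x)+\frac{\alpha m}2\|y\|^2+\frac\beta2G(x,y),\qquad G(x,y)=\frac{\|x\|^2}{2\alpha}-m\langle x,y\rangle,$$

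and let $V_k=V(x_k,y_{k-1};\beta_k)$. Young's inequality and $\beta m\le1$ show that

$$V(x,y;\beta)\ge F(x)+\tfrac{\alpha m}4\|y\|^2.\tag{3.4}$$

Drop the index $k$, and write $x^+=x_{k+1}$ and $y^-=y_{k-1}$. By (2.2), $d=y+m(y-y^-)$. It follows that

$$\langle d,y\rangle\ge\|y\|^2+\tfrac m2\big(\|y\|^2-\|y^-\|^2\big),$$

$$G(x^+,y)-G(x,y^-)=\alpha(m+\tfrac12)\|y\|^2-\langle d,x\rangle .$$

We also have $F(x^+)\le F(x)-\alpha\langle d-e,y\rangle+\frac\alpha4\|y\|^2$ and $\langle\nabla F(x),x\rangle\ge F(x)$. Combining these relations with $\beta(m+\frac12)\le1$ gives

$$V(x^+,y;\beta)\le V_k-\frac\beta2D+\Big\langle e,\alpha y-\frac\beta2x\Big\rangle,\qquad D:=F(x)+\frac{\alpha\|y\|^2}{2\beta}.$$

The inner product is at most $C\|e\|\sqrt{\beta D}$. For any fixed $\epsilon\in(0,1)$, this is at most $\epsilon\beta D/2+C_\epsilon\|e\|^2$.

Next we compare $V_k$ with $D$. The third term of $V_k$ is at most $C\sqrt\beta$ times the sum of the first two. The second term equals $\alpha\|y-\beta d\|^2/(2\beta(1-\beta))$, and

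$$\|y-\beta d\|^2\le(1+\sqrt\beta)\|y\|^2+2\beta^{3/2}\|d\|^2,\qquad\|d\|^2\le4LF(x)+2\|e\|^2.$$

Thus $V_k\le(1+C\sqrt\beta)D+C\|e\|^2$.

Finally, A.1 gives $\beta_{k+1}/\beta_k=1+O(1/k)$, so (3.4) implies $V_{k+1}\le(1+C/k)V(x^+,y;\beta)$. Altogether,

$$V_{k+1}\le\Big(1+\frac Ck\Big)\Big(1-\frac{(1-\epsilon)\beta_k}{2+C\sqrt{\beta_k}}\Big)V_k+C_\epsilon\|e_k\|^2 .$$

If $b=0$, then $\beta_k$ has a positive limit. If $b>0$, then $\beta_k\sim2\eta_k\to0$ and $1/k=o(\eta_k)$. In both cases (3.2) follows. □

**Theorem 5.** *Suppose Assumptions A.1–A.4 hold and $b<b_*$. Then*

$$\mathbf E\|x_k-x_*\|^2\le Ct_k^{-\vartheta}\qquad(k\ge1),$$

*with $C$ independent of the dimension. If $b>0$, this holds for every $\vartheta\in(0,1)$. If $b=0$, it holds for some $\vartheta>0$, so convergence is R-linear.*

*Proof.* For large $k$, apply Lemma 3 with $k-j=\lceil2\log k/\eta_k\rceil$. Since $k-j=o(k)$, we have $\eta_l\sim\eta_k$ uniformly for $j\le l\le k$. The inequalities $\eta\log2\le\log(1+\eta)\le\eta$ on $[0,1]$ then give $k\le t_k/t_j\le k^3$ and $\underline n\ge t_k/k^4$.

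Since $\log t_k$ is of order $k^{1-b}$, we have $k=t_k^{o(1)}$. The hypothesis $p<1-b$ gives

$$(k-j)\bar\beta^{1/2}=O(k^p\log k)=o(\log t_k).$$

Hence $\|e_k\|_2\le2L\varepsilon_k/k+X_kt_k^{-1/2+o(1)}$. By Lemma 4, from some index $k'$ on,

$$\mathbf EV_{k+1}\le(1-\vartheta\eta_k+Ck^{-2})\,\mathbf EV_k+X_k^2\,t_k^{-1+o(1)}.\tag{3.5}$$

By (P), A.2 and A.4, both $X_{k'}$ and $\mathbf EV_{k'}$ are at most $C$. Thus $X_k^2\le C(1+\max_{k'\le l\le k}\mathbf EV_l)$. The sequences $k^{-2}$ and $t_k^{-1+o(1)}$ are summable, so (3.5) shows that $X_k\le C$.

Now multiply (3.5) by $t_{k+1}^\vartheta$. Since $(1+\eta_k)^\vartheta(1-\vartheta\eta_k)\le1$,

$$t_{k+1}^\vartheta\mathbf EV_{k+1}\le(1+Ck^{-2})\,t_k^\vartheta\mathbf EV_k+t_k^{\vartheta-1+o(1)} .$$

The last term is summable, so $t_k^\vartheta\mathbf EV_k$ is bounded. □

The first $k$ iterations use about $2t_k$ gradient evaluations. For $0<b<b_*$, the rate is therefore within an arbitrarily small power of the statistical rate $1/t_k$.

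**Remark 6.** *For the methods with $\beta_k\equiv1$, the threshold disappears if there is no resampling or if the sample functions are convex.*

*Proof.* If $s_k=0$, then $\mathbf E\|e_k\|^2\le v^2/u_k$, and (3.3) gives convergence whenever $u_k\to\infty$.

If the $f^i$ are convex, then for large $k$ the vector $\mathbf E[d_k|\mathcal F_k]$ is the gradient at $x_k$ of an $L$-smooth, $\mu/3$-strongly convex function. The gradient of that function at $x_*$ has root mean square at most $v/\sqrt{t_k}$. By (3.1), $\varepsilon_{k+1}\le(1-\alpha\mu/3)\varepsilon_k+C\sqrt kX_kn_k^{-1/2}$. For every $b<1$ the sequence $\sqrt k\,n_k^{-1/2}$ is summable, so $X_k$ is bounded and $\varepsilon_k\to0$. □

## 4 Divergence Below the Threshold

We now show that the exponent $b_*$ cannot be increased. The result holds however small the constant steplength is.

**Theorem 7.** *There is an absolute constant $\kappa_0$ with the following property. Let $L\ge\kappa_0\mu$ and $v>0$, and let the schedule satisfy A.1 with $b>b_*$. Then there are $c>0$ and a problem on a separable Hilbert space satisfying A.2–A.4, with $x_0=0$ and $\|x_*\|\le v/\mu$, such that*

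$$\mathbf E\|x_k-x_*\|\ge\exp(ck^p)\quad\text{for all large }k.$$

*If $b<1$, then almost surely $\|x_k-x_*\|\ge\exp(ck^p)$ for all large $k$. For each large $k$, the bound in expectation also holds for some finite-dimensional problem.*

We construct a problem for each large horizon $K$ and then take a direct sum. Let

$$t=t_K,\qquad\eta=\eta_K,\qquad\ell=\lfloor1/(4\eta)\rfloor,\qquad k_1=K-2\ell,\qquad k_2=K-\ell .$$

The samples drawn between $k_1$ and $k_2$ will be recorded in the iterate. Between $k_2$ and $K$ they will drive it away from $x_*$.

Since $t_k\ge k$, we must have $r\ge1$ when $b=1$. So in all cases $k_1\ge(\frac12-o(1))K$, and $1-o(1)\le\eta_k/\eta\le2+o(1)$ for $k_1\le k\le K$. Consequently, for large $K$,

$$t_{k_2}-t_{k_1}\ge\big((1-e^{-1/4})e^{-1/2}-o(1)\big)t\ge t/8.\tag{4.1}$$

For the SAG version, $\eta\le\beta_k\le5\eta$ on this range. Define $\omega(\Lambda)=\sqrt{\alpha\Lambda\eta}$ for the SAG version and $\omega(\Lambda)=\alpha\Lambda$ otherwise. On this range, the minimum in Lemma 1 is at most $5\omega(\Lambda)$.

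### 4.1 Recording the Samples

Fix the index sets and an index $i$. Run the method from $0$ on the scalar functions $\lambda x^2/2$, with $\lambda x^2/2-x$ in place of the $i$-th one. The $k$-th iterate is a polynomial $P_k^i(\lambda)$ of degree less than $k$. It vanishes identically unless $i\in T_k$.

For a single $\lambda$, this record of sample $i$ may oscillate through zero. We therefore use $K$ curvatures at once:

$$\lambda_q=\mu\Big(3+\cos\frac{(2q-1)\pi}{2K}\Big)\in[2\mu,4\mu],\qquad \rho_k^i=\Big(\frac1K\sum_{q=1}^KP_k^i(\lambda_q)^2\Big)^{1/2}.$$

**Lemma 8.** *For every choice of the index sets, if $i\in U_j$ and $k_1\le j<k\le K$, then*

$$\rho_k^i\ge\rho:=\mu\alpha^2t^{-2}\exp\big(-10\,\ell\,\omega(228\mu)\big).$$

*Proof.* The linear term contributes $-1/n_j$ to $d_j$. For $l>j$ it contributes

$$-\frac1{n_l}\Big((1-\theta)\mathbf 1\{i\in S_l\}+\theta\frac{s_l}{t_l}\Big)\in[-1,0]$$

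to $d_l$. At $\lambda=0$ the iterates are therefore nondecreasing, and $P_k^i(0)\ge\alpha\beta_j/n_j\ge\alpha/t$. For complex $|\lambda|\le76\mu$, property (P) and Lemma 1 give

$$|P_k^i(\lambda)|\le M_0:=(228\mu)^{-1}\exp\big(10\,\ell\,\omega(228\mu)\big).$$

We combine these bounds by a standard extrapolation argument (compare [6]). Expand $P_k^i(\mu(3+\tau))=\sum_{m<K}c_m\mathcal T_m(\tau)$ in Chebyshev polynomials. Discrete orthogonality at the Chebyshev nodes gives $|c_m|\le\sqrt2\rho_k^i$.

Bernstein's bound [15, Theorem 8.1] states that $|c_m|\le2M_0R^{-m}$ if the function is bounded by $M_0$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $R$. We may take $R=144$, because that ellipse lies in $|\tau|\le73$. The geometric mean of the two bounds is

$$|c_m|\le(2\sqrt2M_0\rho_k^i)^{1/2}\,12^{-m}.$$

Since $|\mathcal T_m(-3)|\le6^m$, we obtain $\alpha/t\le P_k^i(0)\le2(2\sqrt2M_0\rho_k^i)^{1/2}$. This implies the claim. □

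### 4.2 The Sample Functions

Let $c_1>0$ be a small absolute constant, and set

$$W=3t^3,\quad\sigma=\frac v{2K\sqrt W},\quad\delta=\frac{\sigma\rho}W,\quad\gamma=c_1\mu\delta^2,\quad L'=c_1L,\quad M=\frac{3\sigma e^{2K}}L .$$

For large $K$ we have $\delta\le1$ and $\gamma\le\sigma$. Let $\xi$ be uniform on $\{1,\dots,N\}$, where $N\ge K^2t^2$ is chosen last.

The problem consists of $W$ blocks, which share the same $\xi$. The variables of a block are vectors $w_a\in\mathbb R^K$ for $1\le a\le N$, and scalars $z_B$ for the sets $B\subseteq\{1,\dots,N\}$ with $|B|\le t$.

Fix a smooth function $\phi$ equal to $0$ on $(-\infty,1/3]$ and to $\pi/2$ on $[2/3,\infty)$. Fix also a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. In block $h\in\{1,\dots,W\}$, let

$$\phi_a=\phi\big(\|w_a\|/\delta-h+1\big),\qquad\psi_B(w)=\prod_{a\in B}\sin\phi_a\prod_{a\notin B}\cos\phi_a .$$

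If no $\|w_a\|$ lies in the interval $I_h=((h-1)\delta,h\delta)$, then every $\psi_B$ is locally constant at $w$. In that case it equals $1$ for $B=\{a:\|w_a\|\ge h\delta\}$ and $0$ for all other $B$.

With $A=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$, the sample function of the block is

$$\begin{aligned}f_h(w,z;\xi)={}&\frac12\sum_a\langle w_a,Aw_a\rangle+\mu\|z\|^2-\frac\sigma{\sqrt K}\langle\mathbf 1,w_\xi\rangle\\&-\gamma\sum_B\psi_B(w)^2\sin z_B-\frac{L'}2\chi\Big(\frac{\|z\|}M\Big)\sum_{B\ni\xi}z_B^2 .\end{aligned}\tag{4.2}$$

The third term records the sample. The fourth gives a small push to the coordinate indexed by the recorded set. The fifth makes the members of that set concave in this coordinate.

**Lemma 9.** *For $c_1$ small, $\kappa_0$ large and $N$ sufficiently large, $f_h$ satisfies A.2 and A.3. Its gradient has variance at most $2\sigma^2$ everywhere, and $\|\nabla f_h(0;\xi)\|^2\le2\sigma^2$.*

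*Proof.* In this proof $C$ is an absolute constant. The $\psi_B$ are entries of the unit vector $\psi=\bigotimes_a(\cos\phi_a,\sin\phi_a)$. As a function of the angles, $\psi$ has orthonormal first derivatives $\partial_a\psi$ and orthonormal mixed derivatives $\partial_a\partial_{a'}\psi$ for $a<a'$. Also $\partial_a^2\psi=-\psi$.

Differentiate along a line in $(w,z)$ at unit speed. Since $\phi_a$ is constant for $\|w_a\|\le\delta/3$, we have $\sum_a\dot\phi_a^2+\sum_a|\ddot\phi_a|\le C/\delta^2$. Hence $\|\dot\psi\|\le C/\delta$ and $\|\ddot\psi\|\le C/\delta^2$, whatever the value of $N$. By Cauchy–Schwarz, the first and second derivatives of the vector $(\psi_B^2)_B$ have $\ell^1$ norms at most $C/\delta$ and $C/\delta^2$. So the Hessian of the fourth term has norm at most $C\gamma/\delta^2\le\mu/2$.

The fifth term is $-\frac{L'}2\chi(\|z\|/M)\langle z,\Pi_\xi z\rangle$, where $\Pi_\xi$ is a coordinate projection and $\|\mathbf E\Pi_\xi\|\le t/N$. For any symmetric $\Pi$, the Hessian of $\chi(\|z\|/M)\langle z,\Pi z\rangle$ has norm at most $C\|\Pi\|$. The Hessian of the fifth term therefore has norm at most $CL'\le L/2$, and that of its expectation at most $CL't/N\le\mu/2$. The Hessian of the first two terms has eigenvalues in $[2\mu,4\mu]$, so A.2 and A.3 follow.

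The gradient of the fifth term vanishes for $\|z\|\ge2M$, and otherwise has norm at most $CL'\|\Pi_\xi z\|$. Its second moment is at most $C(L'M)^2t/N\le\sigma^2$. The third term adds at most $\sigma^2$ to the variance, in the $w$ coordinates. Finally, $\|\nabla f_h(0;\xi)\|^2=\sigma^2+\gamma^2$. □

### 4.3 Proof of Theorem 7

Take the direct sum of all blocks for all large $K$, with independent variables $\xi$ for different $K$. Since $\sum_K2W\sigma^2\le v^2$, Lemma 9 shows that the sum is well defined and satisfies A.2–A.4. It also gives $\|\nabla F(0)\|\le v$, and hence $\|x_*\|\le v/\mu$.

The method acts on each block separately. Fix $K$. By Lemma 1 with $\Lambda=3L$ and $g=6\sigma$, the iterates of each of its blocks have norm less than $M$ up to iteration $K$, so the cutoff $\chi$ is inactive. With probability at least $1-K^{-2}$, the samples $\xi_1,\dots,\xi_t$ for this horizon are distinct. We condition on such a sequence.

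**Step 1: one coordinate is pushed exactly once.** Call block $h$ *clean* if none of the numbers $\sigma\rho_k^i$, for $1\le k\le K$ and $i\le t$, lies in $I_h$. The intervals are disjoint, so at most $Kt\le t^2$ blocks are not clean.

In a clean block, induction on $k$ shows that the fourth term of (4.2) never contributes to the gradient in $w$. So the iterate satisfies $\|w_{\xi_i}\|=\sigma\rho_k^i$, and all other $w_a$ vanish. At iteration $k$, the fourth term acts only on the coordinate of $z$ indexed by

$$B_k^h=\{\xi_i:\sigma\rho_k^i\ge h\delta\}.$$

The sets $B_{k_2}^h$, $1\le h\le W$, are nested, so they take at most $t+1$ values. Some value is therefore shared by more than $t^2$ blocks. Let $B$ be the largest such value. It depends only on the index sets drawn before iteration $k_2$. Whatever the later index sets are, at least one block with $B_{k_2}^h=B$ is clean.

By Lemma 8, $B$ contains all $\xi_i$ with $i\in T_{k_2}\setminus T_{k_1}$, so $|B|\ge t/8$ by (4.1). Moreover, $B_k^h\ne B$ for $k\ne k_2$. For $k<k_2$, the set $B_k^h$ misses the samples of $U_{k_2-1}$. For $k_2<k\le K$, it contains those of $U_{k-1}$, which are not in $B$.

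Let $Z_k$ be the coordinate $z_B$ of the iterate in a clean block with $B_{k_2}^h=B$. Then $Z_k=0$ for $k\le k_2$, and the corresponding partial derivative of $f^i$ at $x_k$ is

$$\big(2\mu-L'\,\mathbf 1\{\xi_i\in B\}\big)Z_k-\gamma\,\mathbf 1\{k=k_2\}.\tag{4.3}$$

Equations (2.1), (2.2) and (4.3) define $Z_k$ without reference to $h$. Selecting a clean block thus involves no conditioning on the later index sets. From now on, $d_k$ and $y_k$ refer to this scalar recursion.

We have $Z_{k_2+1}=\alpha\beta_{k_2}\gamma\ge\alpha\gamma/t$. For $k_2<k<K$, the second sum in (2.1) has conditional mean zero, so

$$\mathbf E[d_k\,|\,S_0,\dots,S_{k-1}]=-\nu_kZ_k,\qquad\nu_k=L'\frac{s_k}{n_k}\frac{|B|}{t_k}-2\mu\ge\frac{L'}{20}.\tag{4.4}$$

The inequality holds for large $K$ and $\kappa_0$, because $s_k/n_k\to1/2$.

**Step 2: the push is amplified.** Let $\zeta=\omega(L')/25\le1/2$. Consider any real solution of (2.2) with $Z_{k_2}=0<Z_{k_2+1}$. We claim that, for as long as

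$$d_k\le-L'Z_k/25\tag{4.5}$$

holds at $k=k_2+1,k_2+2,\dots$, we have $Z_{k+1}\ge(1+\zeta)Z_k>0$.

This is immediate if $\beta_k\equiv1$. For the SAG version and large $K$, we have $\beta_k\le2\zeta$ and $\alpha\beta_kL'/25\ge4\zeta^2$. Suppose $Z_k-Z_{k-1}\ge\zeta Z_k>0$, which is true for $k=k_2+1$. Then

$$Z_{k+1}-Z_k=(1-\beta_k)(Z_k-Z_{k-1})-\alpha\beta_kd_k\ge(\zeta+2\zeta^2)Z_k .$$

Because $(1-\zeta)(1+2\zeta)\ge1$, this implies $Z_{k+1}-Z_k\ge\zeta Z_{k+1}$. The claim follows by induction.

Apply the claim to the conditional expectations of $Z_k,y_k,d_k$ given the index sets drawn before iteration $k_2$. They satisfy (2.2). Since $\nu_k$ is determined by those index sets, (4.4) gives (4.5) at each successive step. The conditional expectation of $Z_K$ is therefore at least

$$\frac{\alpha\gamma}t(1+\zeta)^{\ell-1}\ge c'\,t^{-16}\exp\Big(\frac{\ell\,\omega(L')}{50}-20\,\ell\,\omega(228\mu)\Big)\ge c'\,t^{-16}\exp\Big(\frac{\ell\,\omega(L')}{100}\Big),\tag{4.6}$$

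with $c'>0$ independent of $K$. The first inequality uses the definition of $\gamma$ and $K\le t$. The second holds for an absolute $\kappa_0$, because $\omega(228\mu)/\omega(L')\le(228\mu/L')^{1/2}$.

Now $\ell\,\omega(L')$ is of order $K^p$, whereas $\log t=O(K^{1-b}+\log K)=o(K^p)$ since $b>b_*$. As $\|x_K-x_*\|\ge|Z_K|-v/\mu$, the bound in expectation follows. It uses only the finitely many coordinates that belong to horizon $K$.

**Step 3: almost sure divergence.** Let $b<1$. If the actual sequence satisfies (4.5) at all iterations strictly between $k_2$ and $k$, then $Z_k$ is its largest value so far. Every derivative (4.3) at iterations up to $k$ is then bounded in absolute value by

$$LZ_k+\gamma\le\big(L+(\alpha\beta_{k_2})^{-1}\big)Z_k\le CKZ_k .$$

So the conditional variance of $d_k$ is at most $CK^2Z_k^2/n_k$. By (4.4) and Chebyshev's inequality, (4.5) first fails at iteration $k$ with probability at most $CK^2/n_k$.

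Summing over $k_2<k<K$, we find that $Z_K$ falls below the right side of (4.6) with probability at most $CK^4/t_K$. These probabilities are summable in $K$, and so are the probabilities of a repeated sample. The Borel–Cantelli lemma completes the proof. □

At the critical exponent, the constant $r$ matters.

**Remark 10.** *Let $b=b_*$. For the SAGA version and the replay method, the conclusion of Theorem 5 holds if $r^2>3\alpha L\log(5\kappa)$. For $\kappa\ge\kappa_0$ and an absolute constant $c_0>0$, the conclusion of Theorem 7 holds for these two methods if $r^2<c_0\alpha L$, and for the SAG version if $r^3<c_0\alpha L$.*

*Proof.* For convergence, use Lemma 3 with $k-j=\lceil\log(5\kappa)/\eta_k\rceil$. Since $\log t_k\sim2r\sqrt k$, for large $k$ we have $t_j/t_k\le1/(4\kappa)$ and $e^{3\alpha L(k-j)}\le\sqrt{t_k}$. Thus $\|e_k\|_2\le\mu\varepsilon_k/2+X_kt_k^{-1/2+o(1)}$. Inserting this in (3.3) gives (3.5).

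For divergence, $\ell\,\omega(L')/\log t$ tends to $\alpha L'/(8r^2)$ when $\beta_k\equiv1$, and to $(\alpha L'/r^3)^{1/2}/12$ for the SAG version. By (4.6), it suffices that this limit exceed $1600$. □

## 5 Final Remarks

Among the schedules in A.1, a budget of $t$ samples supports about $(\log t)^2$ iterations of the SAGA version or the replay method, and about $(\log t)^3$ iterations of the SAG version, if convergence is to hold in every dimension. The bias of the SAG direction therefore has a benefit. For $1/2<b<2/3$, the SAG version converges at nearly the statistical rate on a problem where the SAGA version, with the same samples, schedule and steplength, diverges almost surely.

Theorem 7 is a worst-case result. Its sample functions are nonconvex, the dimension needed for a given horizon is at least exponential in the sample size, and our value of $\kappa_0$ is very large. It does not conflict with the experiments in [2], which use convex losses in moderate dimension. We have not determined whether the same thresholds hold for every $\kappa>1$ or in dimension polynomial in the sample size. Nor have we determined whether the SAG version converges at $b=2/3$ when $r$ is large.

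## References

[1] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

[2] R. H. Byrd, J. Nocedal, F. Oztoprak, and S. Solntsev. An evolving gradient resampling method for stochastic optimization. Manuscript, January 2016.

[3] R. H. Byrd, G. M. Chin, J. Nocedal, and Y. Wu. Sample size selection in optimization methods for machine learning. *Mathematical Programming*, 134(1):127–155, 2012.

[4] H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small: learning with adaptive sample sizes. *ICML*, 2016.

[5] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[6] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

[7] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

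[8] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[9] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

[10] S. Kale, A. Sekhari, and K. Sridharan. SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074, 2021.

[11] T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. arXiv:2202.13361, 2022.

[12] Y. Lei, Z. Wang, and X. Yuan. Learning theory of the SVRG: Generalization and convergence analysis. arXiv:2605.28513, 2026.

[13] N. Le Roux, M. Schmidt, and F. Bach. A stochastic gradient method with an exponential convergence rate for finite training sets. *NIPS*, 2012.

[14] M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

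[15] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[16] S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

[17] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen, and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.
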